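# MAXIMIZING THE WEIGHT OF ON-TIME JOBS ON A SINGLE MACHINE: LOWER AND UPPER BOUNDS FOR APPROXIMATELY DOMINANT MASTER SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master sequence for $1|r_j|\sum w_jU_j$ is a list of jobs, with repetitions, from which the on-time jobs are extracted as a subsequence. This paper considers master sequences that depend only on the relative order of the release dates and due dates. To contain an optimal solution for all numerical data, they need $\Theta(n^2)$ positions in the worst case. We ask how many positions guarantee a fraction $\rho$ of the optimal on-time weight. We prove that there is a constant $\gamma$, with $0<\gamma\le 1/4$, such that the worst-case length is $n^{1+\gamma/k+o(1)}$ for every integer $k\ge1$ and every fixed $\rho$ strictly between $1/(k+1)$ and $1/k$. Thus, for fixed $\varepsilon>0$, a master sequence and a mixed-integer program of size at most $n^{5/4+o(1)}$ guarantee a fraction $1-\varepsilon$, whereas $n^{1+o(1)}$ positions guarantee no constant fraction. The constant $\gamma$ is characterized as a limit; its exact value is not determined.

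**Keywords.** Single machine scheduling, tardy jobs, dominance conditions, master sequence, mixed-integer programming.

**Mathematics Subject Classification.** 90B35, 90C11, 68R15.

## 1. Introduction

A set $V$ of $n$ jobs is to be processed without preemption on one machine. Job $j$ has a window $[r_j,d_j]$, a processing time $p_j>0$ and a weight $w_j\ge0$. A sequence of distinct jobs is *feasible* if they can be processed in that order, each within its window. Solving $1|r_j|\sum w_jU_j$ means finding a feasible sequence of maximum weight, denoted by OPT. The problem is strongly NP-hard even with unit weights [12].

Several solution methods first build a *master sequence*, in which a job may occur many times, and then select a feasible subsequence with a mixed-integer program (MIP). The length of the master sequence determines the size of the MIP. Briand and Ourari [4] use a sequence that depends only on the order of the dates, so that it survives changes in the numerical data. Their sequence can miss the optimum, yet it matches or improves the reference solution on about 98% of their test instances. This suggests asking how much length can be saved by giving up exact dominance while keeping a guarantee.

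**Definition 1.1.** An *interval structure* is a linear order on the $2n$ symbols $r_j,d_j$ in which each $r_j$ precedes $d_j$. A *scenario* gives these symbols real values, non-decreasing along the order, and specifies arbitrary processing times and weights. A word over $V$ is *$\rho$-dominant* if, in every scenario, it has a feasible subsequence of weight at least $\rho\,\mathrm{OPT}$. We denote by $\Lambda_\rho(n)$ the length of a shortest $\rho$-dominant word, maximized over all interval structures with $n$ jobs.

A scenario may disable a job by giving it weight zero or by making it longer than its window. The word must therefore serve every selection of jobs.

It is easy to see that $\Lambda_1(n)=\Theta(n^2)$. Our main result, Theorem 6.1, gives a single constant $\gamma\in(0,1/4]$ such that, for every integer $k\ge1$,

$$\Lambda_\rho(n)=n^{1+\gamma/k+o(1)}\qquad\text{for every fixed }\rho\in\Big(\frac1{k+1},\frac1k\Big).$$

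The exponent is a step function of the guarantee. Accepting a loss of 1% brings it from 2 to at most $5/4$. Accepting a loss of 49% does not lower it further, and no constant guarantee brings it to 1.

After a review of earlier work in Section 2, Section 3 introduces a game whose value determines $\gamma$. Section 4 turns strategies of one player into short master sequences, and Section 5 turns strategies of the other into lower bounds. The bounds are matched in Section 6, and Section 7 gives the resulting MIP.

## 2. Related works

Dominance based on the order of the dates goes back to the tops and pyramids of Erschler *et al.* [10]. Dauzère-Pérès and Sevaux [7,8] introduced master sequences for the tardy-job criteria, with $O(n^2)$ positions. Detienne [9] developed a related job-selection model that also handles unavailability periods. The master-pyramid sequence of [4] is exact on *perfect* structures, which include the laminar ones (any two windows are nested or disjoint). Its worst-case length is also quadratic.

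Quadratic length is unavoidable for exact dominance. Take $m=\lfloor n/2\rfloor$ jobs that fill disjoint windows and are preceded by gaps of lengths $1,\dots,m$. Add $m$ jobs whose windows barely cover this horizon, and give them the processing times $1,\dots,m$ in any order. All these jobs can be on time, but in only one order. A 1-dominant word thus contains every permutation of $m$ letters, so its length is $\Omega(m^2)$ [14]. Conversely, $n$ copies of a list of all jobs always suffice. The same example forces quadratic length for any multiplicative guarantee on the *tardy* weight, which is why we measure the on-time weight. Supersequences that contain an exact solution for uncertain data have also been studied for sorting [15].

Approximation algorithms for the on-time weight, with or without unit weights, are given in [1,3,5,13]. They see all the numerical data and are limited by running time. A master sequence is limited by its length and by its ignorance of the data. We know of no earlier subquadratic bound on $\Lambda_{1-\varepsilon}(n)$, and of no earlier superlinear lower bound for a fixed $\rho<1$.

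Several of our tools are borrowed. The upper bound uses linear grouping [11], random dispersers [17], and the matching of jobs to the slots of another schedule, as in [13]. The lower bound dilutes information among independent copies, as in round elimination [16]. The labelling problem of Lemma 5.1 resembles monotone minimal perfect hashing [2], although no result on hashing is used.

## 3. A placement game

Logarithms are in base 2, $[b]=\{1,\dots,b\}$, $|J|$ is the length of an interval $J$, and $H$ denotes entropy.

For illustration, consider $b$ inner jobs with disjoint windows, and outer jobs whose windows contain them all. A good schedule may have to alternate between the two kinds. Represent positions in a word by points of $[0,1]$, and allot an interval $J_u$ to inner job $u$ and the outer jobs next to it. Job $u$ needs a copy in $J_u$, so $J_u$ should be predictable. The outer jobs must also reach $J_u$, so it should not be much shorter than their share $\mu_u$ of the weight. The game measures the conflict between these requirements.

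Let $b\ge16$ and $\zeta=b^{-2}$. A *division* of an interval is a sequence of consecutive closed intervals, possibly degenerate, that cover it. A *code* is a family $q=(q_1,\dots,q_b)$ of probability measures on $[0,1]$ having densities. For a code $q$ and a division $J=(J_1,\dots,J_b)$ of $[0,1]$, put

$$X_u=-\log\big(q_u(J_u)+\zeta\big),\qquad Y_u=-\log\big(|J_u|+\zeta\big).$$

Both quantities lie in $[-1,2\log b]$.

**Definition 3.1.** For $\theta\in[0,1]$ and a probability vector $\mu$ on $[b]$, let

$$\varphi_\theta(q,\mu)=\min_J\sum_u\mu_u\big[\theta X_u+(1-\theta)(Y_u+\log\mu_u)\big],$$

where $0\log0=0$. The value of the game is

$$\kappa_b=\sup_{\theta,\Pi}\ \inf_q\ \mathbb E_{\mu\sim\Pi}\,\varphi_\theta(q,\mu),$$

where $\Pi$ ranges over finitely supported distributions on probability vectors.

Taking $\theta=1$ shows that $\kappa_b\ge-1$.

**Lemma 3.2.** *We have $\kappa_b\le\frac14\log b+1$.*

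*Proof.* Let $q_u$ be the average of the uniform distributions on $[0,1]$ and on $[(u-1)/b,u/b]$. The division with $|J_u|=\mu_u$ gives $\varphi_\theta\le1+\theta H(\mu)$. The division into equal parts gives $\varphi_\theta\le1+(1-\theta)(\log b-H(\mu))$. Averaging these bounds with weights $1-\theta$ and $\theta$ gives $\varphi_\theta\le1+\theta(1-\theta)\log b$. $\square$

The next bound is only of order $\sqrt{\log b}$. Section 5 will amplify it to order $\log b$.

**Lemma 3.3.** *If $\ell$ is a sufficiently large integer and $b=2^{10\ell^2}$, then $\kappa_b\ge\ell/20$.*

*Proof.* Put $B=2^{5\ell}$ and identify $[b]$ with $[B]^{2\ell}$ in lexicographic order. For $P\subseteq[\ell]$, call *free* all even coordinates and the coordinates $2i-1$ with $i\in P$. Let $f_P(i)$ count the free coordinates among the first $i$.

To draw $\mu\sim\Pi$, choose $P$ uniformly, fix the non-free coordinates uniformly at random, and let $\mu$ be uniform over the remaining choices. If $x$ is then drawn from $\mu$, the variables $P$ and $x$ are independent and uniform, and together they determine $\mu$.

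Suppose that a code $q$ satisfies $\mathbb E\varphi_{1/2}(q,\mu)<\ell/20$. Fix an optimal division for each $\mu$. In the division determined by $(P,x)$, let $J^P_x$ be the interval of $x$. Let $J^P_{x,i}$ be the union of the intervals of all elements that share their first $i$ coordinates with $x$.

Write $Y'=Y_x+\log\mu_x$. Since $\mathbb E2^{-Y'}\le1+b\zeta\le2$, the negative part of $Y'$ has mean at most 2. The positive parts of $X_x$ and $Y'$ therefore have total mean at most $\ell/10+3\le\ell/8$. With probability at least $3/4$, both are at most $\ell/2$, and then

$$q_x(J^P_x)\ge2^{-\ell/2-1},\qquad |J^P_x|\ge2^{-\ell}\mu_x.\tag{3.1}$$

Call $(P,x)$ *good* if (3.1) holds and

$$4^{-\ell}B^{-f_P(i)}\le|J^P_{x,i}|\le2^\ell B^{-f_P(i)}\qquad\text{for all }i\le2\ell.\tag{3.2}$$

For a given $i$, the upper bound fails with probability at most $2^{-\ell}$, by Markov's inequality. Under a prefix that violates the lower bound, at most a fraction $2^{-\ell}$ of the $\mu$-mass can satisfy (3.1). So $(P,x)$ is good with probability at least $3/4-4\ell2^{-\ell}\ge1/2$.

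Now fix $P\ne P'$. Let $i$ be the least element of their symmetric difference, say $i\in P$, so that $f_P(2i-1)=f_{P'}(2i)$. Fix all coordinates of $x$ except coordinate $2i$. As this coordinate is always free, both divisions are fixed, and so is $J^P_{x,2i-1}$.

Suppose that $(P,x)$ and $(P',x)$ are good and that $J^P_x$ meets $J^{P'}_x$. Then $J^{P'}_{x,2i}$ meets $J^P_{x,2i-1}$ and, by (3.2), is at least $8^{-\ell}$ times as long. Different values of coordinate $2i$ give intervals $J^{P'}_{x,2i}$ with disjoint interiors. Hence at most $8^\ell+2$ of the $B$ values produce such a collision.

A union bound over $P'$ shows that a random pair $(P,x)$ takes part in a collision with probability at most $2^\ell(8^\ell+2)/B\le1/4$. So some $x$ has at least $2^\ell/4$ pairwise disjoint intervals $J^P_x$, each of $q_x$-mass at least $2^{-\ell/2-1}$. Their total mass exceeds 1, a contradiction. $\square$

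## 4. An approximate dominance theorem

We first put a strategy of the minimizing player into discrete form. Let $\mathcal D$ be the set of closed dyadic subintervals of $[0,1]$ of length at least $1/(8b)$. A *table* is a family $g=(g_1,\dots,g_b)$ of strictly positive probability vectors on $\mathcal D$.

**Lemma 4.1.** *There are a number $\kappa$, with $0\le\kappa\le\kappa_b+O(\log\log b)$, and a random table $g$ taking finitely many values, with the following property. For every $\mu$, one can define jointly with $g$ random intervals $D_1,\dots,D_b\in\mathcal D$, ordered from left to right with disjoint interiors, such that*

$$\mathbb E\sum_u\mu_u\log\frac1{g_u(D_u)}\le\kappa,\qquad \mathbb E\sum_u\mu_u\log\frac{\mu_u}{|D_u|}\le\kappa.$$

*Proof.* The functions $\mu\mapsto\varphi_\theta(q,\mu)$ are uniformly bounded and equicontinuous. Apply the minimax theorem with $\mu$ restricted to a sufficiently fine finite net. It gives a random code $q^\theta$, with finitely many values, such that $\mathbb E\varphi_\theta(q^\theta,\mu)\le\kappa_b+1$ for all $\mu$.

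Let $h=\lceil\log b\rceil$. Draw $q^\theta$ for each $\theta\in\{0,1/h,\dots,1\}$, and let $\bar q$ be the average of these codes. Fix $\mu$. For the division that is optimal for $(q^\theta,\mu)$, let $x_\theta$ and $y_\theta$ be the expectations of $\sum\mu_uX_u$ and $\sum\mu_u(Y_u+\log\mu_u)$, with $X_u$ computed from $\bar q$. Since $\bar q_u\ge q_u^\theta/(h+1)$,

$$\theta x_\theta+(1-\theta)y_\theta\le\kappa_b+1+\log(h+1).$$

Both $|x_\theta|$ and $|y_\theta|$ are $O(\log b)$. So for every $\theta'\in[0,1]$, the nearest grid value $\theta$ satisfies $\theta'x_\theta+(1-\theta')y_\theta\le\kappa_b+O(\log\log b)$. By the minimax theorem again, some random choice $J$ among these $h+1$ divisions makes both expectations at most $\kappa_b+O(\log\log b)$.

The intervals $J'_u=\frac12\big(J_u+[(u-1)/b,u/b]\big)$ form a division of $[0,1]$. Choose a dyadic interval $D_u\subseteq J'_u$ with

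$$|D_u|\ge|J'_u|/4=(|J_u|+1/b)/8.$$

Then $D_u\in\mathcal D$ and $\log(1/|D_u|)\le Y_u+3$. Moreover $J'_u\subseteq7D_u$, the concentric interval seven times as long.

Let $q'_u$ be the image of $\bar q_u$ under $y\mapsto(y+u/b)/2$. Take $g_u(D)$ proportional to $q'_u(7D)+\zeta$; this does not depend on $\mu$. The normalizing sum is $O(\log b)$, and $q'_u(7D_u)\ge\bar q_u(J_u)$. Hence $\log(1/g_u(D_u))\le X_u+O(\log\log b)$. $\square$

**Lemma 4.2.** *Let $n\ge2$ and let $C$ be a positive integer. Each job $j$ can be given a set $\Gamma_j$ of $O(C\log(Cn))$ points of $[0,1]$ so that the following holds for every $t\ge1$. Given any $t$ jobs and any $t$ subintervals of $[0,1]$ with disjoint interiors and lengths at least $1/(Ct)$, one of the jobs has a point in the interior of one of the intervals.*

*Proof.* Give each job $d=\lceil2C\ln(2Cn^4)\rceil$ independent uniform points. Cut $[0,1]$ into $2Ct$ equal pieces. Each of the intervals contains a whole piece. There are at most $(2Cn^2)^t$ choices of $t$ jobs and $t$ pieces. For each choice, all the points miss the interiors of the pieces with probability at most $e^{-dt/(2C)}$. The total failure probability is at most $\sum_{t\ge1}n^{-2t}<1$. $\square$

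**Theorem 4.3.** *Fix $b\ge16$, an integer $k\ge1$ and $0<\rho<1/k$. With $\kappa$ as in Lemma 4.1,*

$$\Lambda_\rho(n)\le n^{1+\frac{\kappa+2}{k\log b}+o(1)}.$$

*Proof.* Choose $\varepsilon>0$ such that $1/\varepsilon$ is an integer and $(1-11\varepsilon)/k\ge\rho$. Constants may depend on $b$, $k$ and $\varepsilon$, and $n$ is assumed large.

**The tree.** Let $L$ be the least integer with $b^{kL}\ge2n$. The $2n-1$ gaps between consecutive symbols of the structure are called *cells*. Make them the first leaves of a complete $b$-ary tree of height $kL$.

A node is *canonical* for job $j$ if it is maximal among the nodes whose leaves are all cells between $r_j$ and $d_j$. Let $V_v$ be the set of jobs for which $v$ is canonical. The root is never canonical, and a job has at most $2b$ canonical nodes at each depth. Thus $\sum_v|V_v|=O(n\log n)$.

For $a\in\{0,\dots,k-1\}$, *band $a$* consists of the depths $aL+1,\dots,(a+1)L$. For each node $z$ of depth $aL$, we build a word $M_z$ from the $L$ levels below $z$. The master sequence concatenates all these words, band by band, and from left to right within a band.

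**The word $M_z$.** Split the $L$ levels into at most $\lceil\sqrt L\rceil$ blocks of at most $\lceil\sqrt L\rceil$ consecutive levels. A *plan* assigns to each block one of the possible tables of Lemma 4.1. Write $g^h$ for the table assigned to level $h$. There are $2^{O(\sqrt L)}=n^{o(1)}$ plans.

Let $\psi_D$ be the increasing affine map from $[0,1]$ onto $D$. Consider the node $v$ reached from $z$ through the child indices $u_1,\dots,u_i$, where $1\le i\le L$. An *admissible frame* of $v$ is an interval $\psi_{D^1}\circ\dots\circ\psi_{D^i}([0,1])$, with $D^h\in\mathcal D$, such that for some plan

$$\prod_{h\le i}g^h_{u_h}(D^h)\ge2^{-i\kappa-L}.$$

For each plan these products sum to 1 over all $(D^1,\dots,D^i)$. So $v$ has at most $2^{i\kappa+L}n^{o(1)}$ admissible frames. Put

$$Q=\lceil\log(n/\varepsilon)\rceil+1,\qquad C_i=\big\lceil2LQ\varepsilon^{-3}\,2^{(L-i)\kappa+L}\big\rceil,$$

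and let $\Gamma^i_j$ be the sets of Lemma 4.2 for $C=C_i$. For every such $v$, every admissible frame $F$ of $v$ and every $j\in V_v$, place a copy of $j$ at each point of $\psi_F(\Gamma^i_j)$. Reading the copies from left to right, with ties broken arbitrarily, gives $M_z$.

The total length is at most $n^{1+o(1)}2^{(\kappa+2)L}$, as claimed. It remains to prove dominance.

**Choosing frames.** Fix a scenario and an optimal schedule of on-time jobs, all of positive weight. Cells now correspond to half-open time intervals. The *slot* of a scheduled job is its execution interval. Its *home* is its canonical node containing the cell in which it starts.

In some band $a$, the jobs with homes in that band weigh at least $\mathrm{OPT}/k$. Fix $z$ of depth $aL$. Let $E$ be the set of these jobs that start below $z$, and let $W>0$ be its weight. It suffices to extract from $M_z$ jobs of $E$ that weigh at least $(1-11\varepsilon)W$ and can be processed on time, in that order, inside the slots of $E$.

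Let $w(v)$ be the weight of the jobs of $E$ that start below $v$. Draw an independent random table for each block. At each node of positive weight, let $\mu$ be the distribution of its weight among its children. Draw $D_1,\dots,D_b$ from their conditional law in Lemma 4.1, given the table of the children's level, using fresh randomness at each node. Starting from $F_z=[0,1]$, give the $u$-th child of $v$ the frame $\psi_{F_v}(D_u)$.

At level $L$, divide each frame among the jobs that start below its node, in schedule order and in proportion to their weights. Every $j\in E$ thus receives an interval $F_j$. These intervals have disjoint interiors and follow the order of the slots.

Independently of these draws, pick $j\in E$ with probability $w_j/W$. Let $z=v_0,\dots,v_L$ be the path towards its starting cell, with child indices $u_h$ and chosen intervals $D^h$. Put

$$\xi_h=\log\frac1{g^h_{u_h}(D^h)},\qquad \xi'_h=\log\frac{w(v_h)}{w(v_{h-1})\,|D^h|}.$$

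The path is independent of the tables. So, given the history of the earlier blocks, $\xi_h$ and $\xi'_h$ have means at most $\kappa$. They are bounded above by a constant, and their conditional second moments are bounded.

For either family, the conditionally centered block sums are $O(\sqrt L)$ martingale differences, each of variance $O(L)$. By the maximal inequality, their partial sums stay in $[-L/4,L/4]$ with probability $1-O(L^{-1/2})$. Any range of levels consists of whole blocks and $O(\sqrt L)$ further levels. Hence, with probability at least $1-\varepsilon$,

$$\sum_{h\le i}\xi_h\le i\kappa+L\quad\text{and}\quad\sum_{h>i}\xi'_h\le(L-i)\kappa+L\qquad\text{for all }i.\tag{4.1}$$

Fix tables and intervals for which the jobs violating (4.1) weigh at most $\varepsilon W$.

**Forming classes.** Discard those jobs, and also the jobs of weight less than $\varepsilon W/n$. Split the remaining weights into $Q$ ranges, each within a factor 2. A *class* consists of the jobs with a given home and a given range. Discard every class with home $v$ that weighs less than $\varepsilon w(v)/(LQ)$. The values $w(v)$ sum to $W$ on each level, so the three steps lose at most $3\varepsilon W$.

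Consider a surviving class of $m$ jobs, with home $v$ on level $i$, and put $t=\lceil\varepsilon^2m\rceil$. By (4.1), the frame $F_v$ is admissible, and every job $j$ of the class satisfies

$$\frac{|F_j|}{|F_v|}=\frac{w_j}{w(v)}\,2^{-\sum_{h>i}\xi'_h}\ge\frac{\varepsilon}{2LQm}\,2^{-(L-i)\kappa-L}\ge\frac1{C_it}.$$

Lemma 4.2 therefore applies, inside $F_v$, to any $t$ jobs of the class and any $t$ of its intervals $F_j$.

**Filling slots.** If $t=1$, each job $j$ of the class has a copy in the interior of $F_j$. We select that copy and keep $j$ in its own slot.

Otherwise $m>\varepsilon^{-2}$. Discard the last job of the class in the schedule. The other slots of the class lie in the time span of $v$, hence in the window of every job of the class. Sort the remaining jobs by non-increasing processing time. Cut the list into at most $1/\varepsilon$ groups of $\lceil\varepsilon m\rceil$ jobs, the last possibly smaller.

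Discard the jobs of the first group. A job $j$ of any other group fits into the slot of any job $j'$ of the preceding group. Allow this assignment when $j$ has a copy in the interior of $F_{j'}$, and take a maximal matching. Fewer than $t$ jobs of the group stay unmatched. Indeed, otherwise $t$ slots would also be free, and Lemma 4.2 would extend the matching.

The class loses at most $1+\lceil\varepsilon m\rceil+\varepsilon m\le4\varepsilon m$ jobs, hence at most a fraction $8\varepsilon$ of its weight. Over all classes, the retained jobs weigh at least $(1-11\varepsilon)W$. They are on time in distinct slots, and their selected copies occur in $M_z$ in the order of these slots. $\square$

## 5. Lower bounds on the length of master sequences

We begin with a labelling problem. Each *key* in $[N]$ has a list of integer labels. A *chain* is an increasing sequence of keys to which strictly increasing labels can be assigned from their lists. Throughout this section $R=\lceil\log b\rceil^3$. We write $\mathrm I(\cdot\,;\cdot)$ for mutual information and use its standard properties, including Pinsker's inequality [6].

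**Lemma 5.1.** *Fix $b\ge16$ and $\delta\in(0,1/2)$ such that $\chi=\kappa_b-\log R-200/\delta$ is positive. For a sufficiently large integer $L$, put $N=(4bR)^L$ and $K=\lfloor2^{\chi L}\rfloor$. There is an integer $s$, with $1/\delta\le s\le N$, such that the following holds. Whenever each key in $[N]$ has at most $K$ labels, all in $[Ks]$, some set of $s$ keys contains no chain with more than $\delta s$ keys.*

*Proof.* Choose $\theta$ and $\Pi$ such that $\mathbb E\varphi_\theta(q,\mu)\ge\kappa_b-1$ for every code $q$. Put

$$\bar H=\mathbb EH(\mu),\qquad \pi_u=\tfrac12\big(\mathbb E\mu_u+\tfrac1b\big),\qquad \sigma=2^{L(\log R+\bar H+1)},\qquad s=\lceil\sigma/4\rceil.$$

Consider the tree of height $L$ in which an inner node $v$ has the children $vcu$, for $c\in[R]$ and $u\in[b]$, in lexicographic order. Give each leaf $4^L$ consecutive keys, from left to right.

Identify label $l$ with the interval $[(l-1)/(Ks),\,l/(Ks)]$. For a leaf $x$, let $A_x$ be Lebesgue measure on $[0,1]$ plus one uniform probability measure on that interval for each label in each list of its keys. For an inner node, put

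$$A_v=\sum_{c,u}\frac{\pi_u}{R}A_{vcu}.$$

All these measures have total mass at most $2\cdot4^LK$.

**A random set of keys.** Attach to each inner node $v$ vectors $\mu^{v1},\dots,\mu^{vR}$, all drawn independently from $\Pi$. Let $\omega$ denote the whole collection. Given $\omega$, define a random path from the root $v_0$. At step $i$, choose $c_i$ uniformly, put $\mu^i=\mu^{v_{i-1}c_i}$, draw $u_i$ from $\mu^i$, and move to $v_i=v_{i-1}c_iu_i$. Let $\nu(x)$ be the probability of reaching leaf $x$, given $\omega$.

Call $x$ *typical* if $1\le\sigma\nu(x)\le4^L$. Unconditionally, the pairs $(\mu^i,u_i)$ are independent and identically distributed. By the law of large numbers, $v_L$ is typical with probability $1-o(1)$ as $L\to\infty$.

Let $S(\omega)$ consist of the first $\lfloor\sigma\nu(x)\rfloor$ keys of each typical leaf $x$. For each $\omega$, fix a longest chain in $S(\omega)$ together with its labels. Call a leaf *successful* if it contains a key of that chain. We shall prove that

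$$\Pr(v_L\text{ is successful})\le\delta/8+o(1).\tag{5.1}$$

This implies the lemma. For some $\omega$, the leaves that are successful or not typical then have $\nu$-mass at most $\delta/4$. So $|S(\omega)|\ge\frac34\cdot\frac\sigma2\ge s$, and the longest chain has at most $\delta\sigma/4\le\delta s$ keys. Any $s$ keys of $S(\omega)$ will do.

**Frames along the path.** For each $\omega$, fix a division $(J_x)$ of $[0,1]$, indexed by the leaves, such that $J_x$ contains the labels that the chain assigns to keys of $x$. Let $J_v$ be the union of the $J_x$ below $v$. A successful leaf satisfies

$$A_x(J_x)\ge1,\qquad |J_x|\ge1/(K\sigma).\tag{5.2}$$

We define nondegenerate intervals $F_i\supseteq J_{v_i}$, starting with $F_0=[0,1]$. Given $v_{i-1}$, $F_{i-1}$ and $c_i$, let $q_u$ be the restriction of $A_{v_{i-1}c_iu}$ to $F_{i-1}$, normalized to mass 1. After rescaling $F_{i-1}$ to $[0,1]$, these measures form a code $q$.

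For each $u$, cut $F_{i-1}$ into at most $4b^2$ nondegenerate pieces, each of $q_u$-mass and relative length at most $\zeta/2$. Use a rule that depends only on $F_{i-1}$ and $q_u$. Let $F_i$ be a minimal union of consecutive pieces for $u_i$ that contains $J_{v_i}$, the leftmost one in case of a tie. Then

$$q_{u_i}(F_i)\le q_{u_i}(J_{v_i})+\zeta,\qquad |F_i|\le|J_{v_i}|+\zeta|F_{i-1}|.\tag{5.3}$$

Put

$$\alpha_i=-\log q_{u_i}(F_i),\qquad \beta_i=\log\frac{|F_{i-1}|}{|F_i|},\qquad G_i=\max\Big\{0,\ \log\frac{A_{v_i}(F_{i-1})}{A_{v_{i-1}}(F_{i-1})}\Big\},$$

$$W_i=\theta\min\{\alpha_i,2\log b\}+(1-\theta)\min\{\beta_i,2\log b\}.$$

We have $A_{v_i}(F_i)\le2^{G_i-\alpha_i}A_{v_{i-1}}(F_{i-1})$. If $v_L$ is successful, (5.2) therefore gives

$$\sum_i\alpha_i\le\log K+2L+1+\sum_iG_i,\qquad \sum_i\beta_i\le\log(K\sigma).$$

Hence success implies

$$\sum_iW_i\le\log K+L\big((1-\theta)\bar H+\log R+3\big)+\sum_iG_i.\tag{5.4}$$

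**The frames reveal little about the next vector.** The chain was chosen with full knowledge of $\omega$, so the code $q$ may be correlated with $\mu^i$. We show that this correlation is small.

Let $Z_i=(v_i,F_0,\dots,F_i)$ and $Z'_i=(Z_{i-1},c_i)$. Let $T_i$ be the part of $\omega$ attached to $v_i$ and its descendants, indexed relative to $v_i$. It is independent of $v_i$. The variable $T_{i-1}$ consists of $R$ independent, identically distributed parts $T^{(c)}$, one for each value of $c$. Put $T'_i=T^{(c_i)}$. Since $c_i$ is uniform and independent of $(T_{i-1},Z_{i-1})$,

$$\mathrm I(T'_i;Z'_i)=\frac1R\sum_c\mathrm I(T^{(c)};Z_{i-1})\le\frac1R\,\mathrm I(T_{i-1};Z_{i-1}).$$

Given $Z'_i$, the pair $(u_i,F_i)$ takes at most $16b^5\le b^6$ values. Also, $T_i$ is a function of $(T'_i,u_i)$ and is independent of $u_i$. Therefore

$$\mathrm I(T_i;Z_i)=\mathrm I(T_i;Z_i\mid u_i)\le\mathrm I(T'_i;Z_i\mid u_i)\le\mathrm I(T'_i;Z_i)\le\mathrm I(T'_i;Z'_i)+6\log b.$$

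As $Z_0$ is constant, induction gives $\mathrm I(T_i;Z_i)\le12\log b$. It follows that $\mathrm I(\mu^i;Z'_i)\le(12\log b)/R$. Let $\Delta_i$ be the total variation distance between $\Pi$ and the conditional law of $\mu^i$ given $Z'_i$. By the inequalities of Pinsker and Jensen,

$$\mathbb E\Delta_i\le3/\log b.\tag{5.5}$$

**Applying the game.** The code $q$ is determined by $Z'_i$. Given $\omega$ and $Z'_i$, the index $u_i$ has law $\mu^i$, and the intervals $J_{v_{i-1}c_iu}$ can be enlarged to a division of $F_{i-1}$. By (5.3),

$$\mathbb E[W_i\mid\omega,Z'_i]\ge\varphi_\theta(q,\mu^i)+(1-\theta)H(\mu^i).$$

The right side lies in $[-1,2\log b]$, so

$$\mathbb E[W_i\mid Z'_i]\ge\kappa_b-1+(1-\theta)\bar H-3\Delta_i\log b.$$

Since $W_i$ is determined by $Z_i$, the variables $W_i-\mathbb E[W_i\mid Z'_i]$ are bounded martingale differences. With probability $1-o(1)$ their sum is at least $-L$, and then

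$$\sum_iW_i\ge L\big(\kappa_b-2+(1-\theta)\bar H\big)-3\log b\sum_i\Delta_i.\tag{5.6}$$

It remains to bound $G_i$. It is a function of $(Z'_i,u_i)$ with values between 0 and $\log(2bR)\le3\log b$. Given $Z'_i$, the law of $u_i$ is within total variation distance $\Delta_i$ of the vector $\mathbb E\mu\le2\pi$. If this law were exactly $\mathbb E\mu$, the ratio in $G_i$ would have mean at most 2, by the definition of $A_v$. Since $\max\{0,\log t\}\le t$, inequality (5.5) gives $\mathbb EG_i\le2+9=11$.

Thus $\sum_i(G_i+3\Delta_i\log b)$ has mean at most $20L$. It is at most $160L/\delta$ with probability at least $1-\delta/8$. When this bound and (5.6) both hold, (5.4) would imply

$$\log K\ge L(\kappa_b-\log R-5-160/\delta)>\chi L,$$

which is false. So $v_L$ is not successful on that event, and (5.1) follows. $\square$

**Theorem 5.2.** *Let $k\ge1$ be an integer and $1/(k+1)<\rho\le1$. There is a constant $c=c(k,\rho)$ such that, for every fixed $b\ge16$,*

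$$\Lambda_\rho(n)=\Omega\Big(n^{1+\frac{\kappa_b-\log R-c}{k\log(4bR)}}\Big).$$

*The bound holds for laminar structures, even if only scenarios with unit weights are considered.*

*Proof.* Choose $\delta\in(0,1/2)$ with $1+6k\delta<\rho(k+1)$, and put $c=200/\delta$. Every job must occur in a $\rho$-dominant word, so we may assume $\kappa_b-\log R-c>0$. Take $N$, $K$ and $s$ from Lemma 5.1.

Let $\mathcal S_0$ be the structure with one job. The structure $\mathcal S_h$ has $2N$ copies of $\mathcal S_{h-1}$, called *parts*, placed one after another. It also has $(2N)^h$ *outer* jobs, whose nested windows contain all the parts. It is laminar and has $(h+1)(2N)^h$ jobs.

**Claim.** *Let $M$ be a word of length at most $\lambda(2N)^h$ over the jobs of $\mathcal S_h$, where $3^h\lambda\le\delta K/2$. There is a unit-weight scenario with $(h+1)s^h$ "active" jobs such that:*

1. *the active jobs can all be on time, and every other job is longer than its window;*
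2. *the active jobs have at most $3^h\lambda s^h$ occurrences in $M$;*
3. *every feasible subsequence of $M$ has at most $(1+6h\delta)s^h$ jobs.*

The case $h=0$ is immediate. Let $h\ge1$ and $a=s^{h-1}$. At least $N$ parts have at most $2\lambda(2N)^{h-1}$ occurrences each. Take $N$ of them as keys, and apply induction with $2\lambda$ to the restriction of $M$ to each one. Declare active the $sa$ least frequent outer jobs. They have at most $\lambda sa$ occurrences.

Give each position of $M$ the label $1+\lfloor o/(\delta a)\rfloor$, where $o$ counts the earlier occurrences of active outer jobs. All labels are at most $1+\lambda s/\delta\le Ks$. For each key, mark every $\lceil\delta a\rceil$-th occurrence of its active jobs, and let its list consist of the labels of the marked positions. A list has at most $2\cdot3^{h-1}\lambda/\delta\le K$ labels.

Lemma 5.1 selects $s$ parts with no chain longer than $\delta s$. Keep their active jobs, and make all jobs of the other parts inactive. Property 2 holds because $2\cdot3^{h-1}+1\le3^h$.

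Let $\eta=1/(s+4)$. Scale the scenario of the $i$-th selected part into $[ia+(i-1)\eta,\ ia+i\eta]$. Place the other parts, in their proper order, in the rest of $(0,\,sa+(s+1)\eta)$. Give the outer jobs release dates in $(-\eta,0)$ and due dates in $(sa+(s+1)\eta,\ sa+(s+2)\eta)$. Active outer jobs have length 1, and inactive jobs are longer than their windows. There is room for $a$ outer jobs before each selected part, so property 1 holds.

Now consider a feasible subsequence. The jobs of a part are consecutive in it, since no outer job fits between them. Call a selected part *used* if it contributes at least $\delta a$ jobs. Let $i_1<\dots<i_u$ be the indices of the used parts, and put $i_0=0$ and $i_{u+1}=s+1$. The used parts split the outer jobs into $u+1$ runs. Run $l$ has at most $(i_{l+1}-i_l)a$ jobs, because the time available to it exceeds this integer by less than 1.

Call a run *long* if it has at least $\delta a$ jobs. Every used part has a marked occurrence between its first and last selected positions, inclusive. If a long run separates two such marks, their labels increase strictly. So the used parts that directly follow long runs form a chain, and there are at most $\delta s+1$ long runs.

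Since $\sum_l(i_{l+1}-i_l-1)=s-u$, the number of outer jobs is at most

$$(s-u+\delta s+1)a+(s+1)\delta a.$$

By induction, the parts contribute at most $u(1+6(h-1)\delta)a+s\delta a$ jobs. As $\delta s\ge1$, the total is at most $(1+6h\delta)sa$. This proves the claim.

Take $h=k$ and $\lambda=\delta K/(2\cdot3^k)$. By the choice of $\delta$, a $\rho$-dominant word for $\mathcal S_k$ has length greater than $\lambda(2N)^k$. Given $n$, take the largest $L$ with $(k+1)(2N)^k\le n$, and append inactive jobs with disjoint windows. Then $N^k=\Theta(n)$ and $K=\Theta\big(N^{(\kappa_b-\log R-c)/\log(4bR)}\big)$, which gives the bound. $\square$

## 6. The exponent of approximate dominance

**Theorem 6.1.** *The limit $\gamma=\lim_{b\to\infty}\kappa_b/\log b$ exists and satisfies $0<\gamma\le1/4$. For every integer $k\ge1$ and every fixed $\rho$ with $1/(k+1)<\rho<1/k$,*

$$\Lambda_\rho(n)=n^{1+\gamma/k+o(1)}.$$

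*The lower bound already holds for laminar structures and unit weights, with jobs allowed to be longer than their windows.*

*Proof.* Let $e_n=k\big(\log\Lambda_\rho(n)/\log n-1\big)$. For every $b\ge16$, Theorems 4.3 and 5.2 give

$$\frac{\kappa_b-\log R-c}{\log(4bR)}\le\liminf_ne_n\le\limsup_ne_n\le\frac{\kappa_b+O(\log\log b)}{\log b}.\tag{6.1}$$

Here $\log R=O(\log\log b)$, the constant $c$ does not depend on $b$, and $\kappa_b/\log b$ is bounded. So both ends of (6.1) equal $\kappa_b/\log b+O(\log\log b/\log b)$. It follows that $e_n$ and $\kappa_b/\log b$ converge to the same limit $\gamma$, which depends on neither $k$ nor $\rho$.

Lemma 3.2 gives $\gamma\le1/4$. For $b=2^{10\ell^2}$, Lemma 3.3 gives $\kappa_b\ge\ell/20$, whereas $\log R=O(\log\ell)$. The left end of (6.1) is therefore positive for large $\ell$, so $\gamma>0$. $\square$

**Corollary 6.2.** *Fix an integer $k\ge1$ and $1/(k+1)<\rho\le1$. There are laminar structures with $n$ jobs that have the following property. If a family of job permutations is such that, in every scenario, some member has a feasible subsequence of weight at least $\rho\,\mathrm{OPT}$, then it has at least $n^{\gamma/k-o(1)}$ members.*

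*Proof.* The concatenation of the family is $\rho$-dominant. Apply Theorem 6.1, decreasing $\rho$ if necessary. $\square$

## 7. A MIP formulation with a guarantee

Let $j_1\dots j_m$ be a master sequence, and put $r=\min_jr_j$ and $d=\max_jd_j$. In the spirit of [7,9], a binary variable $x_h$ selects position $h$, and $t_h$ is its starting time:

$$\max\ z=\sum_hw_{j_h}x_h\qquad\text{s.t.}\quad
\begin{cases}
t_h\ge r+(r_{j_h}-r)x_h, & h\le m,\\
t_h+p_{j_h}x_h\le d-(d-d_{j_h})x_h, & h\le m,\\
t_h+p_{j_h}x_h\le t_{h+1}, & h<m,\\
\sum_{h:\,j_h=j}x_h\le1, & j\in V,\\
x_h\in\{0,1\}, & h\le m.
\end{cases}$$

**Corollary 7.1.** *Fix $\varepsilon\in(0,1/2)$. Every interval structure has a MIP of this form with at most $n^{5/4+o(1)}$ variables, constraints and nonzero coefficients, whose optimum satisfies $(1-\varepsilon)\mathrm{OPT}\le z^*\le\mathrm{OPT}$ in every scenario. Hence*

$$\sum_jw_j-\frac{z^*}{1-\varepsilon}\ \le\ \min\sum_jw_jU_j\ \le\ \sum_jw_j-z^*.$$

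*Proof.* The selected positions of any solution form a feasible subsequence. Conversely, a feasible subsequence gives a solution if each unselected position receives the completion time of the previous selected job, or $r$ when there is none. Apply Theorem 6.1 with $k=1$. $\square$

The proof of Theorem 4.3 only removes jobs from a given schedule and moves jobs into slots of that schedule. The same master sequence therefore keeps its guarantee when the machine has unavailability periods that no job may overlap. It also does so when the accepted set is subject to any constraint that is preserved under taking subsets. Applied to each machine separately, it serves unrelated parallel machines as well.

## Conclusion

A master sequence built from the order of the dates alone can guarantee any fixed fraction below 1 of the optimal on-time weight with at most $n^{5/4+o(1)}$ positions, against $\Theta(n^2)$ for exact dominance. Away from the thresholds $1/k$, the best possible exponent is a step function governed by one positive constant $\gamma$.

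These results concern size. The MIP still has to be solved, and the hidden factors are large, so we claim neither a polynomial-time approximation scheme nor a practical speed-up. Two questions remain open: whether $\gamma=1/4$, and what the exponent is at the thresholds $\rho=1/k$ for $k\ge2$.
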